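# A One-Round Proof of the Fast Rates of Sequential Counterfactual Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Counterfactual Risk Minimization (SCRM) alternates between learning a policy from logged bandit feedback and deploying it. Zenati et al. (2023) proved that, under a Hölderian error bound with exponent $\beta$, its excess risk is $O(n^{-1/(2-\beta)}\log n)$ and its regret is $O(n^{(1-\beta)/(2-\beta)}\log^2 n)$. We give a short, self-contained proof for the same algorithm under the same assumptions. These assumptions imply a Bernstein condition under every logging policy in the class, so each round can be analyzed on its own by one elementary symmetrization. No empirical Bernstein inequality and no recursion over rounds is needed. The bounds hold with high probability and in expectation, with a smaller power of the logarithm when $\beta<1$.

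## 1 Introduction

In counterfactual risk minimization (CRM), a policy is learned from data logged by another policy, by minimizing an importance-weighted risk estimate plus a variance penalty (Swaminathan & Joachims, 2015). SCRM repeats this step on batches of doubling size, each collected by the most recent policy. Its main guarantee (Zenati et al., 2023, Proposition 5.1) is a family of rates between $n^{-1/2}$ and $n^{-1}$, up to logarithms.

The original proof has three layers. It first invokes the excess risk theorem for sample variance penalization (Maurer & Pontil, 2009, Theorem 15). That theorem rests on a uniform empirical Bernstein inequality, which in turn requires concentration of the sample variance. The proof then bounds the excess risk of each policy in terms of that of its predecessor. Finally, it solves the resulting nonlinear recursion by induction.

We apply the error bound to the policy being *learned*, whereas the original proof applies it to the policy that *logged* the data. A change of measure then bounds the second moment of the learned policy's excess loss in terms of its own excess risk, so no recursion arises. The variance penalty no longer has to serve as a confidence bound, and the triangle inequality is enough to handle it. What remains is one exponential moment bound, which we prove from Jensen's inequality and $\cosh s\le e^{s^2/2}$.

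## 2 Related Work

The algorithm, assumptions and rates are due to Zenati et al. (2023). They remark that their error bound resembles the Bernstein condition of Bartlett & Mendelson (2006), which is known to give the same rates for empirical risk minimization (see also van Erven et al., 2015). Proposition 4.1 below turns this resemblance into an implication.

Later work obtains fast rates for other sequential algorithms, which reuse all past data and need less overlap. Haddouche & Sakhi (2026) combine PAC-Bayesian bounds with a recursion on the risks. Girard et al. (2026) use pessimism and a self-normalized maximal inequality for martingales. They note that, under overlap, their exponent is the one for full-information risk minimization. Both analyses control the new policy through the quality of earlier ones.

Our probabilistic step adapts known ideas. Swapping points with a ghost sample goes back to Vapnik & Chervonenkis (1971). Negative quadratic offsets are used in place of localization by Liang et al. (2015), and at the level of exponential moments by Kanade et al. (2022). Grünwald et al. (2021) use random swaps to obtain fast rates under a Bernstein condition. That variance regularization can preserve the fast rates of empirical risk minimization was shown, under growth conditions, by Duchi & Namkoong (2019). We use no theorem from these works.

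## 3 Sequential Counterfactual Risk Minimization

This section recalls the setting and the algorithm of Zenati et al. (2023).

**Notations.** We write $Pg=\int g\,dP$. When $g$ depends on the data, the integral is over the argument of $g$ only. The symbols $\mathbb E_{x,\theta}$ and $\mathrm{Var}_{x,\theta}$ refer to a random context $x$ and an action $a\sim\pi_\theta(\cdot|x)$. As usual, selections of minimizers are taken to be measurable.

### 3.1 Background

The policies $\pi_\theta$, $\theta\in\Theta$, have densities with a common support. Deploying $\theta$ produces observations $z=(x,a,y)$, where $x\sim\mathcal P_{\mathcal X}$, $a\sim\pi_\theta(\cdot|x)$, and the loss $y\sim\mathcal P_{\mathcal Y}(\cdot|x,a)$ lies in $[-1,0]$. The risk $L(\theta)$ is the mean of $y$, and the excess risk is $\Delta(\theta)=L(\theta)-\min_\Theta L\in[0,1]$.

### 3.2 Sequential Designs

Fix $\theta_0\in\Theta$, $n_0\ge2$ and $\delta\in(0,1)$. Round $m\ge0$ deploys $\theta_m$ and collects $n_m=n_02^m$ observations $z_i$. Given the past, they are i.i.d. with a law denoted by $P_m$. The importance weights $w_\theta(z)=\pi_\theta(a|x)/\pi_{\theta_m}(a|x)$ satisfy
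$$
P_mw_\theta=1,\qquad P_m(yw_\theta)=L(\theta). \tag{1}
$$
With $\alpha=1/n_m$, set
$$
\phi(w)=\frac{w}{1+\alpha w},\qquad \zeta_\theta=y\,(\phi(w_\theta)-1).
$$
The implicit exploration (IPS-IX) estimator and its variance estimate are
$$
\hat L_m(\theta)=\frac1{n_m}\sum_i y_i\,\phi(w_\theta(z_i)),\qquad
\hat V_m(\theta)=\frac1{n_m-1}\sum_i\big(\zeta_\theta(z_i)-\bar\zeta_\theta\big)^2,
$$
where $\bar\zeta_\theta$ is the sample mean. The next model is
$$
\theta_{m+1}\in\arg\min_{\theta\in\Theta}\ \hat L_m(\theta)+\lambda_m\sqrt{\frac{\hat V_m(\theta)}{n_m}},
\qquad \lambda_m=\sqrt{18\big(C_m(\Theta)+\log(2/\delta)\big)}. \tag{2}
$$
Here $C_m(\Theta)$ is the empirical metric entropy defined in Appendix A.1.

**Definition 3.1 (Excess Risk and Regret).** For a budget of $n$ samples, let $M=\lfloor\log_2(1+n/n_0)\rfloor$ and
$$
\Delta_m=\Delta(\theta_m),\qquad R_n=\sum_{m=0}^M n_{m+1}\Delta_m .
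$$

We work throughout under the three assumptions of the original theorem.

**Assumption 3.1 (Bounded importance weights).** For all $\theta,\theta'\in\Theta$, we have $\pi_\theta/\pi_{\theta'}\le W$.

**Assumption 3.2 (Logarithmic complexity).** The set $\Theta$ is compact, and $C_m(\Theta)\le d\log n_m$ for some $d>0$.

**Assumption 3.3 (Hölderian error bound).** There are $\gamma>0$ and $\beta\in(0,1]$ such that each $\theta\in\Theta$ has an associated $\theta^*\in\arg\min_\Theta L$ with
$$
\gamma\,\mathrm{Var}_{x,\theta}\Big(\frac{\pi_{\theta^*}(a|x)}{\pi_\theta(a|x)}\Big)\le\Delta(\theta)^\beta .
$$

The minimizer $\theta^*$ may depend on $\theta$. Necessarily $W\ge1$, and we may take $\gamma\le1$ because decreasing $\gamma$ preserves the assumption. Appendix B explains why $(0,1]$ is the full meaningful range of $\beta$.

## 4 One-Round Convergence Guarantees

In this section we fix a round $m$, condition on the past, and write $N=n_m$ and $P=P_m$. We study the excess loss
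$$
h_\theta=\zeta_\theta-\zeta_{\theta^*}=y\,\big(\phi(w_\theta)-\phi(w_{\theta^*})\big),
$$
where $\theta^*$ is the minimizer associated with $\theta$. The proofs are in Appendix A.2.

### 4.1 Implicit exploration and the Bernstein condition

The main observation is that the second moment of $h_\theta$ is controlled by $\Delta(\theta)$, however poor the logging model $\theta_m$ is.

**Proposition 4.1 (Bernstein Condition).** *For every $\theta\in\Theta$,*
$$
Ph_\theta\ge\Delta(\theta)-\frac WN,\qquad Ph_\theta^2\le\frac W\gamma\,\Delta(\theta)^\beta .
$$

### 4.2 Learning strategy

The learning rule (2) enters only through a deterministic inequality.

**Proposition 4.2 (Effect of the Penalty).** *For every $t>0$, the function $\hat g=t\,h_{\theta_{m+1}}$ satisfies*
$$
\sum_{i=1}^N\big(\hat g(z_i)-\hat g(z_i)^2\big)\le\frac{\lambda_m^2}2 .
$$

An inequality of this form transfers from the sample to the population.

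**Proposition 4.3 (Generalization Bound).** *Let $\mathcal G$ be a class of functions with values in $I=[-\frac1{10},\frac1{10}]$. Suppose that its restriction to any $2N$ points is covered, within $\frac1{4N}$ in sup-norm, by at most $K$ vectors of $I^{2N}$. Let $\hat g\in\mathcal G$ be chosen from an i.i.d. sample $z_1,\dots,z_N\sim P$ so that $\sum_i(\hat g(z_i)-\hat g(z_i)^2)\le c$, where $c$ is a constant. Then*
$$
\mathbb E\exp\big(N\,P(\hat g-9\hat g^2)\big)\le Ke^{1+c}.
$$

### 4.3 Excess risk upper bound

Markov's inequality, with a suitable scale $t$, now gives the fast rate from one batch.

**Proposition 4.4 (Excess Risk Bound).** *Let $\kappa=468(d+1)W/\gamma$. With probability at least $1-\delta/n_m$,*
$$
\Delta_{m+1}\le r_m:=\Big(\frac{\kappa\log(n_m/\delta)}{n_m}\Big)^{\frac1{2-\beta}} .
$$

## 5 SCRM Analysis

The main theorem follows by adding up the rounds.

**Proposition 5.1.** *Let $n\ge n_0\ge2$ and $B=\kappa\log(n/\delta)$. Under Assumptions 3.1–3.3, with probability at least $1-\delta$, SCRM satisfies*
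$$
\Delta_M\le\Big(\frac{4B}n\Big)^{\frac1{2-\beta}},\qquad
R_n\le 2n_0+4B^{\frac1{2-\beta}}\,n^{\frac{1-\beta}{2-\beta}}\log_2n .
$$
*The expectations $\mathbb E\Delta_M$ and $\mathbb ER_n$ are at most twice these bounds. In particular, in both senses,*
$$
\Delta_M=O\big(n^{-\frac1{2-\beta}}\log n\big),\qquad R_n=O\big(n^{\frac{1-\beta}{2-\beta}}\log^2n\big).
$$

The proof is in Appendix A.3. The case $n<n_0$ is trivial, since then $M=0$, $\Delta_M\le1$ and $R_n\le2n_0$.

**Discussion.** The last display is Proposition 5.1 of Zenati et al. (2023). In each rate, our explicit bounds replace one factor $\log n$ by $(\log n)^{1/(2-\beta)}$. The constants hidden by $O(\cdot)$ differ between the two proofs, and neither dominates. Ours contains $(W/\gamma)^{1/(2-\beta)}$, while theirs is a sum of terms in $\gamma^{-1/(2-\beta)}$, $W$ and $W^2$. We neither use nor reprove their intermediate variance-dependent bounds, which hold without Assumption 3.3.

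## 6 Discussions

The proof of Proposition 4.4 works for any logging model in $\Theta$, and for any penalty coefficient between $0$ and $\lambda_m$. Under Assumptions 3.1–3.3, a single batch of $n$ samples from $\theta_0$ therefore attains the same excess risk rate as SCRM, even with no variance penalty. Redeployment is still needed for the regret bound, because a fixed suboptimal logging policy incurs linear regret, and it may also improve the dependence on $W$. Our change of measure relies on bounded weights, so the argument does not replace analyses designed for weaker overlap, such as that of Girard et al. (2026).

## Appendix

Appendix A defines the complexity measure and contains all proofs. Appendix B concerns the range of $\beta$.

## A Analysis details

### A.1 Definitions

As in Zenati et al. (2023), $C_m(\Theta)$ is the logarithm of the worst-case sup-norm covering number of $\{(1+\zeta_\theta)/W:\theta\in\Theta\}$ on $2n_m$ points, at scale $1/n_m$ and with centers in the class. Thus, for any $2n_m$ points, there is a set of at most $e^{C_m(\Theta)}$ models with the following property: for every $\theta$, some $\theta'$ in the set satisfies $|\zeta_\theta-\zeta_{\theta'}|\le W/n_m$ at all these points.

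### A.2 One-round excess risk bounds

**Proof of Proposition 4.1.** For $w\in[0,W]$ we have $0\le w-\phi(w)\le\alpha w^2\le Ww/N$. Since $y\in[-1,0]$, this gives
$$
h_\theta\ge y\,(w_\theta-w_{\theta^*})-\frac WN\,w_{\theta^*},
$$
and the first claim follows from (1). For the second, $\phi$ is $1$-Lipschitz on $[0,\infty)$ and $w_\theta^2\le Ww_\theta$, so
$$
Ph_\theta^2\le P(w_\theta-w_{\theta^*})^2
=P\Big[w_\theta^2\Big(\frac{\pi_{\theta^*}}{\pi_\theta}-1\Big)^2\Big]
\le W\,\mathbb E_{x,\theta}\Big[\Big(\frac{\pi_{\theta^*}}{\pi_\theta}-1\Big)^2\Big].
$$
The ratio $\pi_{\theta^*}/\pi_\theta$ has mean $1$ under $\pi_\theta$, so the last expectation is the variance in Assumption 3.3. ∎

**Proof of Proposition 4.2.** Let $\theta=\theta_{m+1}$. The sample standard deviation is a seminorm on $\mathbb R^N$, bounded by $\|\cdot\|_2/\sqrt{N-1}$. Comparing $\theta$ with $\theta^*$ in (2), then using the triangle inequality and $N/(N-1)\le2$, we get
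$$
\sum_ih_\theta(z_i)\le\lambda_m\sqrt N\Big(\sqrt{\hat V_m(\theta^*)}-\sqrt{\hat V_m(\theta)}\Big)
\le\lambda_m\sqrt{2\sum_ih_\theta(z_i)^2}.
$$
Multiply by $t$ and apply $\lambda_m\sqrt{2s}\le s+\lambda_m^2/2$ with $s=\sum_i\hat g(z_i)^2$. ∎

**Proof of Proposition 4.3.** For $u,v\in I$, let $\psi(u,v)=(v-9v^2)-(u-u^2)$.

*Step: a two-point inequality.* Write $\psi=D-S$, where $D=(v-u)(1-5(u+v))$ is antisymmetric and $S=4(u^2+v^2)$ is symmetric. On $I^2$ we have $D^2/2\le2(v-u)^2\le S$. Hence
$$
\frac{e^{\psi(u,v)}+e^{\psi(v,u)}}2=e^{-S}\cosh D\le e^{D^2/2-S}\le1. \tag{3}
$$

*Step: a ghost sample.* Let $z'_1,\dots,z'_N$ be an independent copy of the sample, and put $T=\sum_i\psi(\hat g(z_i),\hat g(z_i'))$. By hypothesis,
$$
\mathbb E[T\mid z_1,\dots,z_N]\ge N\,P(\hat g-9\hat g^2)-c .
$$
By Jensen's inequality, it suffices to prove $\mathbb Ee^T\le eK$.

*Step: averaging over swaps.* For $J\subseteq\{1,\dots,N\}$, let $T_J$ be the value of $T$ after exchanging $z_i$ and $z_i'$ for all $i\in J$ and recomputing $\hat g$. Each $T_J$ has the same law as $T$.

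Fix the $2N$ points $(z_i,z_i')_{i\le N}$ and a cover of $\mathcal G$ on them, with vectors written $(u_i,v_i)_{i\le N}$. For each $J$, the recomputed $\hat g$ is within $\frac1{4N}$ of one of these vectors. Since $|\partial_u\psi|+|\partial_v\psi|\le1.2+2.8=4$ on $I^2$, substituting that vector changes $T_J$ by at most $1$. Therefore
$$
e^{T_J}\le e\sum_{(u,v)}\ \prod_{i\notin J}e^{\psi(u_i,v_i)}\prod_{i\in J}e^{\psi(v_i,u_i)},
$$
where the sum runs over the cover. Averaging over $J$ and using (3) gives
$$
2^{-N}\sum_Je^{T_J}\le e\sum_{(u,v)}\prod_{i=1}^N\frac{e^{\psi(u_i,v_i)}+e^{\psi(v_i,u_i)}}2\le eK .
$$
The left-hand side has expectation $\mathbb Ee^T$. ∎

**Proof of Proposition 4.4.** Write $r=r_m$ and $\ell=\log(N/\delta)$. Since $\Delta_{m+1}\le1$, we may assume $r<1$. Set
$$
t=\frac{\gamma\,r^{1-\beta}}{18W},\qquad\text{so that}\qquad tW\le\frac1{18}\quad\text{and}\quad\frac{Ntr}2=13(d+1)\ell .
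$$

*Step: the exponential moment.* Let $\mathcal G=\{th_\theta:\theta\in\Theta\}$ and $\hat g=th_{\theta_{m+1}}$. Every function $t(\zeta_{\theta'}-\zeta_{\theta''})$ is bounded by $tW$ in absolute value, so it takes values in $I$. On any $2N$ points, letting $\theta'$ and $\theta''$ range over the set of Appendix A.1 covers $\mathcal G$ within $2tW/N\le\frac1{4N}$. Propositions 4.2 and 4.3 thus apply with $K=e^{2C_m(\Theta)}$ and $c=\lambda_m^2/2$. Together with Assumption 3.2, they give
$$
\mathbb E\exp\big(N\,P(\hat g-9\hat g^2)\big)\le e^{1+11C_m(\Theta)+9\log(2/\delta)}\le e^{1+(11d+9)\ell}. \tag{4}
$$

*Step: Markov's inequality.* On the event $\Delta_{m+1}>r$ we have $r^{1-\beta}\Delta_{m+1}^\beta\le\Delta_{m+1}$. Proposition 4.1 then yields
$$
N\,P(\hat g-9\hat g^2)\ge Nt\Big(\Delta_{m+1}-\frac12r^{1-\beta}\Delta_{m+1}^\beta\Big)-tW
\ge\frac{Ntr}2-1=13(d+1)\ell-1 .
$$
By (4), Markov's inequality and $2\le3\log2\le3\ell$, this event has probability at most
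$$
e^{2+(11d+9)\ell-13(d+1)\ell}\le e^{-\ell}=\delta/N .\qquad∎
$$

### A.3 Regret analysis

**Proof of Proposition 5.1.** Let $p=1/(2-\beta)\le1$. Since $\sum_{m\ge0}\delta/n_m=2\delta/n_0\le\delta$, Proposition 4.4 shows that, with probability at least $1-\delta$, we have $\Delta_{m+1}\le r_m$ for all $m$.

The definition of $M$ gives $1\le M\le\log_2n$ and $n/4\le n_{M-1}\le n$. Hence $r_m\le(B/n_m)^p$ for $m<M$. On the event above, $\Delta_M\le r_{M-1}\le(4B/n)^p$ and
$$
R_n=2n_0\Delta_0+4\sum_{m=0}^{M-1}n_m\Delta_{m+1}
\le2n_0+4B^p\sum_{m=0}^{M-1}n_m^{1-p}
\le2n_0+4B^pn^{1-p}\log_2n .
$$
Finally, $\Delta_{m+1}\le1$ and $r_m\ge1/n_m$, so Proposition 4.4 also gives $\mathbb E\Delta_{m+1}\le r_m+\delta/n_m\le2r_m$. The same computation proves the bounds in expectation. ∎

## B The range of the Hölderian exponent

Zenati et al. (2023) write $\beta>0$ in their statement and take $\beta\le1$ in its proof. This restriction is necessary. For $1<\beta<2$, the stated regret bound tends to zero, whereas $R_n\ge2n_0\Delta_0$ for every $n$.

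Such exponents do occur, as a two-action example from Girard et al. (2026) shows. Take one context and two actions with losses $-1$ and $0$, and play the first with probability $\theta\in[\frac14,\frac34]$. Assumption 3.1 holds with $W=3$, and Assumption 3.2 holds because $\zeta_\theta$ is uniformly Lipschitz in $\theta$. Moreover, $\Delta(\theta)=\frac34-\theta$ and
$$
\mathrm{Var}_{x,\theta}\Big(\frac{\pi_{\theta^*}}{\pi_\theta}\Big)=\frac{\Delta(\theta)^2}{\theta(1-\theta)}\le\frac{16}3\,\Delta(\theta)^\beta\qquad\text{for all }0<\beta\le2,
$$
while $\Delta_0>0$ whenever $\theta_0<\frac34$.

For $\beta=2$ the exponents in the rates are undefined. For $\beta>2$ both rates follow trivially from $\Delta_M\le1$ and $R_n=O(n)$.
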